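\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm,algpseudocode}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\He}{He}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]

\title{Coefficient-level port-Hamiltonian stabilization of linear descriptor
systems by output feedback of least order}
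\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when output feedback can make a linear descriptor system regular,
impulse-free, asymptotically stable and port-Hamiltonian (pH). Shi and Zhang
answered this question for static feedback and for plants without feedthrough
that are already known to be pH. We remove the pH assumption. For every real
plant with a square pencil, as many inputs as outputs and no feedthrough, we give
necessary and sufficient conditions on the coefficient matrices. The controller
is a state-space system of any prescribed order, with or without a derivative
term. Static feedback does not always suffice. When the problem is solvable, the
least controller order is the total mismatch between the left and right zero
directions on the imaginary axis, and we construct a controller of that order.
We also find all ranks that derivative feedback can assign to the leading
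matrix, all admissible derivative gains and, at the least order, the admissible
proportional gains up to their boundary. For controllers without a derivative
term, the solvability criterion and the order formula extend to plants with
feedthrough.
\end{abstract}

\section{Introduction}
The plants in this paper are descriptor systems
\begin{equation}\label{plant}
E\dot x=Ax+Bu,\qquad y=Cx,
\end{equation}
with $E,A\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $C\in\R^{m\times n}$. The
pencil $sE-A$ and the transfer matrix may be singular, $B$ and $C$ may be rank
deficient, and the realization need not be minimal. A feedthrough term is added
in Section~\ref{sec:D}.

A feedback design for \eqref{plant} should give a closed loop that is regular,
impulse-free and asymptotically stable \citep{Dai}. If the loop is to be coupled
to other components, it is useful that it also be port-Hamiltonian (pH), because
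this structure implies passivity and survives power-conserving interconnection
\citep{BMXZ,MU}.

\citet{CM1} characterized when static output feedback achieves these four
properties for a plant given in pH form. \citet[Theorems 3.1 and 4.2]{SZ}
expressed the criteria through $E,A,B,C$ alone, both for proportional feedback
and for proportional-derivative feedback with a prescribed dynamical order. Their
theorems assume that the plant has some pH representation, and their rank tests
do not verify this. The assumption also excludes every plant in which the
structure has to be created by the feedback. For pH plants with feedthrough, the
output-feedback problem was posed as open by \citet[Section 4]{CM2}.

Creating passivity by feedback is a classical subject. With state feedback, it is
governed by the relative degree and the weak minimum-phase property
\citep{SKS,BIW}. With output feedback, the strict version of the problem is well
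understood \citep{HIMS,Fradkov}. The closest result for descriptor systems is due
to \citet{CZS}, who determine when a regular plant can be made stable and
strictly positive real, allowing a change of the output. Strictness forces an
invertible transfer matrix and excludes zeros on the imaginary axis. In that
setting, proper dynamic controllers achieve no more than static ones
\citep{HIMS,CZS}. For single-input plants, static passivation is characterized in
\citet{ACC}, and controllers of fixed structure are treated by \citet{SGA}.

The pH property is not strict, and it concerns the realization and not only the
transfer matrix. Imaginary zeros and singular transfer matrices must therefore be
included. As we show, the equivalence of static and dynamic feedback then fails.
Our contributions are the following.

\begin{enumerate}
\item We remove the pH assumption from both stabilization theorems of
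\citet{SZ}. Theorems~\ref{thm:P} and~\ref{thm:PD} give necessary and sufficient
coefficient-level conditions for every plant \eqref{plant}.
\item The same theorems cover state-space controllers of every order $q$. Once
the other conditions hold, the problem is solvable exactly when $q\ge\delta$,
where $\delta$ is computed from the zero directions on the imaginary axis. Every
value of $\delta$ occurs already for $m=2$.
\item We describe all admissible derivative gains and assignable ranks. For
controllers of least order, we determine the admissible proportional gains up to
their boundary.
\item Theorem~\ref{thm:D} extends the criterion and the order formula to plants
with feedthrough, for controllers without a derivative term. Its special case for
pH plants answers the stabilization part of the question of \citet{CM2}. We do
not treat the part on strict passivity.
\end{enumerate}

Section~\ref{sec:pre} states the problems and some lemmas. Section~\ref{sec:P}
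treats feedback without a derivative term, and Section~\ref{sec:PD} adds that
term. Section~\ref{sec:D} deals with feedthrough. The condensed form is derived
in the appendix.

\medskip\noindent\textbf{Notation.}
We write $M^*$ for the conjugate transpose, $M^+$ for the Moore--Penrose inverse,
and $\He M=(M+M^*)/2$. The relation $M\ge0$ ($M>0$) means that $M$ is Hermitian
and positive semidefinite (definite). In particular, a complex number that
satisfies it is real. Matrix blocks may be empty.

\section{Problem formulation and preliminary results}\label{sec:pre}

\begin{definition}
The pair $(E,A)$ is \emph{regular and asymptotically stable} if $sE-A$ is
nonsingular whenever $\Re(s)\ge0$. It is \emph{regular and impulse-free} if
$\deg\det(sE-A)=\rank E$.
\end{definition}

The second property is equivalent to the implication
\begin{equation}\label{impulse}
Ex=0,\quad Ax\in\im E\quad\Longrightarrow\quad x=0;
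\end{equation}
see \citet{Dai}. With Section~\ref{sec:D} in view, we allow an output $y=Cx+Du$ in
the next definition and in Proposition~\ref{prop:Q}.

\begin{definition}\label{def:pH}
The system $(E,A,B,C,D)$ is \emph{pH} if there are $J,R,Q\in\R^{n\times n}$ and
$G,P\in\R^{n\times m}$ with $A=(J-R)Q$, $B=G-P$, $C=(G+P)^TQ$ and
\[
E^TQ\ge0,\qquad \He(Q^TJQ)=0,\qquad \mat{Q^TRQ&Q^TP\\P^TQ&\He D}\ge0 .
\]
\end{definition}

For $D=0$ this is the definition of \citet{SZ}. A \emph{controller of order}
$q\ge0$ is a real system
\begin{equation}\label{ctrl}
\dot\xi=A_c\xi+B_cy,\qquad u=-C_c\xi-Ky-F\dot y+v,\qquad \xi\in\R^q .
\end{equation}
Its closed loop with \eqref{plant} has input $v$, output $y$ and coefficients
\begin{equation}\label{loop}
\hat E=\mat{E+BFC&0\\0&I_q},\quad
\hat A=\mat{A-BKC&-BC_c\\B_cC&A_c},\quad
\hat B=\mat{B\\0},\quad \hat C=\mat{C&0}.
\end{equation}
We call the controller \emph{admissible} if its closed loop is regular,
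impulse-free, asymptotically stable and pH.

\begin{problem}\label{pr:P}
Given $q$, find an admissible controller of order $q$ with $F=0$.
\end{problem}

\begin{problem}\label{pr:PD}
Given $q$ and $r$, find an admissible controller of order $q$ with
$\rank(E+BFC)=r$.
\end{problem}

For $q=0$ and a pH plant, these are the two problems of \citet{SZ}. The next
proposition combines their observation that $Q$ must be nonsingular with the
usual dissipation inequality.

\begin{proposition}\label{prop:Q}
Call a real nonsingular matrix $Q$ a \emph{certificate} of $(E,A,B,C,D)$ if
\begin{equation}\label{cert}
E^TQ\ge0,\qquad x^TQ^T(Ax+Bu)\le u^T(Cx+Du)\quad\text{for all real }x,u .
\end{equation}
A system with a certificate is pH. A pH system with $\ker A\cap\ker C=\{0\}$, and
in particular an asymptotically stable one, has a certificate.
\end{proposition}

\begin{proof}
In a pH representation, $u^T(Cx+Du)-x^TQ^T(Ax+Bu)$ is the quadratic form of the
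block matrix in Definition~\ref{def:pH}, and $\ker Q\subset\ker A\cap\ker C$. This
gives the second claim. For the first, write $AQ^{-1}=J-R$ with $J$ skew-symmetric
and $R$ symmetric, and solve $G-P=B$, $G+P=Q^{-T}C^T$.
\end{proof}

For $D=0$, the second condition in \eqref{cert} means $\He(Q^TA)\le0$ and
$B^TQ=C$. If $S$ and $T$ are nonsingular, then $S^{-T}QT$ is a certificate of the
\emph{equivalent} system $(SET,SAT,SB,CT,D)$.

We need four lemmas. The first is a case of the strict
Kalman--Yakubovich--Popov lemma, which does not require controllability.

\begin{lemma}[\citealp{Rantzer}]\label{lem:KYP}
Let $H(s)=D_-+C_-(sI-A_-)^{-1}B_-$, where the matrices are real and $A_-$ is
Hurwitz. If $\He H(i\omega)>0$ for all $\omega\in\R\cup\{\infty\}$, then there is a
real $X_->0$ with
\[
\He\mat{X_-A_-&X_-B_-\\-C_-&-D_-}<0 .
\]
\end{lemma}

The second is a definite version of a result of \citet{KM}.

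\begin{lemma}\label{lem:KM}
Let $M,N\in\C^{k\times l}$. There is $X>0$ with $XM=N$ if and only if every
$a\in\C^l$ satisfies $(Na)^*Ma>0$ or $Ma=Na=0$. For real data, $X$ can be taken
real.
\end{lemma}

\begin{proof}
Necessity is clear. Conversely, the condition gives $\ker M=\ker N$. After
removing this kernel, changing the basis of $\C^l$ and making a unitary change of
basis in $\C^k$, we have $M=\mat{I\\0}$ and $N=\mat{N_1\\N_2}$ with $N_1>0$. Take
\[
X=\mat{N_1&N_2^*\\N_2&N_2N_1^{-1}N_2^*+I}.
\]
For real data, the real part of a solution is a solution.
\end{proof}

The third lemma will supply the controller dynamics.

\begin{lemma}\label{lem:border}
Let $U,V\in\C^{\ell\times k}$ satisfy
\begin{equation}\label{UV}
\rank U=\rank V=k,\qquad b^*a>0\ \text{ whenever }\ Ua=Vb\ne0 ,
\end{equation}
and let $d=\rank\mat{U&V}-k$. Then there are $U',V'\in\C^{\ell\times d}$ and $X>0$
such that
\[
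\mat{U&U'}=\mat{V&V'}X,\qquad \rank\mat{U&U'}=k+d .
\]
For real data, these matrices can be taken real.
\end{lemma}

\begin{proof}
Extend $V$ to a basis $\mat{V&V''}$ of $\im\mat{U&V}$ and write $U=VY_1+V''Y_2$.
Let the columns of $M$ be a basis of $\ker Y_2$. Since $UM=VY_1M$, condition
\eqref{UV} and Lemma~\ref{lem:KM} give $X_1>0$ with $X_1M=Y_1M$. Hence
$X_1-Y_1=LY_2$ for some $L$. With $V'=V''-VL$, the matrix $\mat{V&V'}$ has full
column rank and $U=VX_1+V'Y_2$. Put
\[
X=\mat{X_1&Y_2^*\\Y_2&Y_2X_1^{-1}Y_2^*+I}>0
\]
and let $U'$ consist of the last $d$ columns of $\mat{V&V'}X$.
\end{proof}

For the last lemma, let $(A_0,B_0,C_0,D_0)$ be a real state-space system with
square $D_0$. The matrix $A_0$ is \emph{Lyapunov stable} if its eigenvalues lie in
$\Re(s)\le0$ and those on the imaginary axis are semisimple. In that case, for
each imaginary eigenvalue $s$, of multiplicity $k_s$, choose bases $\Phi_s$ of
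$\ker(sI-A_0)$ and $\Psi_s$ of $\ker(sI-A_0)^*$ with $\Psi_s^*\Phi_s=I$. We take
conjugate bases at $s$ and $\bar s$, and real bases at $s=0$. Put
\begin{equation}\label{UsVs}
U_s=C_0\Phi_s,\qquad V_s=B_0^T\Psi_s .
\end{equation}
Let $(A_-,B_-,C_-)$ be the part of the system that belongs to the eigenvalues in
$\Re(s)<0$. Then
\begin{equation}\label{split}
D_0+C_0(\lambda I-A_0)^{-1}B_0=H(\lambda)+\sum_s\frac{U_sV_s^*}{\lambda-s},
\qquad H(\lambda)=D_0+C_-(\lambda I-A_-)^{-1}B_- .
\end{equation}
We call $H$ the \emph{stable part}. The lemma is a state-space form of the
classical residue condition for positive real matrices \citep{AV}.

\begin{lemma}\label{lem:res}
Suppose that $X_0>0$ satisfies
\begin{equation}\label{LMI}
\He\mat{X_0A_0&X_0B_0\\-C_0&-D_0}\le0 .
\end{equation}
Then $A_0$ is Lyapunov stable, and the following statements hold.
\begin{enumerate}
\item[(i)] For each imaginary eigenvalue $s$, the matrix $X_0$ maps $\ker(sI-A_0)$
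onto $\ker(sI-A_0)^*$, and $B_0^TX_0=C_0$ on $\ker(sI-A_0)$. Thus $U_s=V_sX_s$ with
$X_s=\Phi_s^*X_0\Phi_s>0$.
\item[(ii)] $\He H(i\omega)\ge0$ for all $\omega\in\R\cup\{\infty\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lyapunov stability follows from $\He(X_0A_0)\le0$. If $A_0\zeta=s\zeta$ and
$\Re(s)=0$, the form of the semidefinite matrix in \eqref{LMI} vanishes at
$(\zeta,0)$. This vector therefore lies in its kernel, which means that
$A_0^TX_0\zeta=\bar sX_0\zeta$ and $B_0^TX_0\zeta=C_0\zeta$. The two eigenspaces
have the same dimension, so (i) follows.

Evaluating the form at $((i\omega I-A_0)^{-1}B_0\eta,\eta)$ shows that the transfer
matrix in \eqref{split} has a positive semidefinite Hermitian part at every
$i\omega$ that is not an eigenvalue. By (i), each term
$V_sX_sV_s^*/(i\omega-s)$ is skew-Hermitian. Continuity of $H$ gives (ii).
\end{proof}

\section{Proportional and dynamic feedback stabilization}\label{sec:P}

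We first state the conditions, using only $E,A,B,C$. The \emph{zeros} of
\eqref{plant} are the points $s\in\C$ at which the system pencil
$\mat{sE-A&-B\\C&0}$ drops below its normal rank. A zero is \emph{semisimple} if
its elementary divisors are linear. Define the following subspaces of
$\C^n\times\C^m$, where $s\in\C$:
\begin{align*}
\mathcal R(s)&=\{(x,u): Cx=0,\ (sE-A)x=Bu\},\\
\mathcal L(s)&=\{(z,u): B^Tz=0,\ (A-sE)^*z=C^Tu\},\\
\mathcal R(\infty)&=\{(x,u): Cx=0,\ Ex-Bu\in A(\ker E\cap\ker C)\},\\
\mathcal L(\infty)&=\{(z,u): B^Tz=0,\ E^Tz-C^Tu\in A^T(\ker E^T\cap\ker B^T)\}.
\end{align*}
For $s\in\C\cup\{\infty\}$, let $\mathcal U(s)$ and $\mathcal V(s)$ be the
projections of $\mathcal R(s)$ and $\mathcal L(s)$ onto the component $u$. These
are the spaces of right and left \emph{zero directions}. The \emph{sign condition
holds at} $s$ if
\[
(x,u)\in\mathcal R(s),\quad (z,u)\in\mathcal L(s)
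\quad\Longrightarrow\quad z^*Ex>0\ \text{ or }\ Ex=E^Tz=0 .
\]
The vector $u$ is the same in both pairs. The conditions are as follows.

\begin{enumerate}
\item[(C1)] $\ker B=\ker C^T$, and
\[
\rank\mat{E&B}=\rank\mat{E\\C}=\rank\mat{E&B\\C&0}-\rank B .
\]
\item[(C2)] $\mathcal U(\infty)=\mathcal V(\infty)$, the sign condition holds at
$\infty$, and
\begin{equation}\label{rankinf}
\rank\mat{E&A\\C&0\\0&E\\0&C}=n+\rank\mat{E\\C}.
\end{equation}
\item[(C3)] All zeros lie in $\Re(s)\le0$, and those on the imaginary axis are
semisimple.
\item[(C4)] The sign condition holds on the imaginary axis, and
\begin{equation}\label{rankim}
\rank\mat{sE-A&B}=\rank\mat{sE-A\\C}=n\qquad\text{whenever }\Re(s)=0 .
\end{equation}
\item[(C5)] $u^*Cx\ge0$ for all complex $x,u$ with $Ex=Bu$, and
\begin{equation}\label{rankP}
\rank\mat{E&A\\0&E\\0&C}=n+\rank E .
\end{equation}
\end{enumerate}
Conditions \eqref{rankim} and \eqref{rankP} are those of \citet[Theorem 3.1]{SZ}.
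Finally, define the \emph{mismatch}
\begin{equation}\label{delta}
d(s)=\dim\bigl(\mathcal U(s)+\mathcal V(s)\bigr)-\dim\mathcal U(s),\qquad
\delta=\sum_s d(s),
\end{equation}
where the sum runs over the distinct zeros on the imaginary axis. Both members of
a conjugate pair are counted.

The substitutions $x=T\tilde x$ and $z=S^T\tilde z$ show that equivalent systems
satisfy the same conditions and have the same mismatch. They also have the same
admissible controllers. We may therefore work in a condensed form. It plays the
role of the forms in \citet{CM1} and \citet{SZ}, but needs no pH representation.

\begin{lemma}\label{lem:form}
If \eqref{plant} has a certificate, then (C1) holds. If (C1) holds, then
\eqref{plant} is equivalent to a system with
\begin{equation}\label{form}
E=\diag(I_{n_1},0_{n_2},0_{n_3},E_{44}),\quad
A=\mat{A_{11}&0&A_{13}&A_{14}\\0&-I_{n_2}&0&0\\A_{31}&0&0&A_{34}\\
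A_{41}&0&A_{43}&A_{44}},\quad
B=C^T=\mat{0\\0\\0\\W^T},
\end{equation}
where $p=\rank B$, $W\in\R^{m\times p}$, $W^TW=I_p$ and $n_1=\rank\mat{E&B}-p$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

For a system \eqref{form}, write
\[
\mathcal E=\diag(I_{n_1},E_{44}),\qquad
\mathcal A=\mat{A_{11}&A_{14}\\A_{41}&A_{44}},\qquad
\Upsilon=\mat{A_{31}&A_{34}},
\]
and consider the following equations for real matrices $X$ and $L$:
\begin{equation}\label{match}
A_{43}=-A_{34}^TL,\qquad XA_{13}=-A_{31}^TL,\qquad X>0,\qquad \det L\ne0 .
\end{equation}

\begin{lemma}\label{lem:cond}
For a system \eqref{form}, the following statements hold.
\begin{enumerate}
\item[(i)] Condition \eqref{rankinf} means $\rank A_{43}=n_3$. Condition (C2) holds
if and only if, in addition, \eqref{match} is solvable.
\item[(ii)] Condition \eqref{rankP} means
$\rank\mat{E_{44}&A_{43}}=\rank E_{44}+n_3$. Condition (C5) holds if and only if,
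in addition, $E_{44}\ge0$.
\item[(iii)] A certificate exists if and only if $E_{44}\ge0$ and \eqref{match} has
a solution for which $\Sigma=\He(\diag(X,I)\mathcal A)$ is negative semidefinite
on $\ker\Upsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vectors in $\ker E\cap\ker C$ are $x=(0,x_2,x_3,0)$, and for them
$Ax=(A_{13}x_3,-x_2,0,A_{43}x_3)$.

(i) A count of kernel dimensions shows that \eqref{rankinf} holds exactly when no
nonzero such $x$ has $Ax\in E\ker C$. This says that $A_{43}$ is injective. Next,
\begin{align*}
\mathcal R(\infty)&=\{(x,u): x_4=0,\ x_1=A_{13}a,\ W^Tu=-A_{43}a\text{ for some }a\},\\
\mathcal L(\infty)&=\{(z,u): z_4=0,\ z_1=-A_{31}^Tb,\ W^Tu=A_{34}^Tb\text{ for some }b\}.
\end{align*}
If $A_{43}$ is injective, then $\mathcal U(\infty)=\mathcal V(\infty)$ if and only
if $A_{43}=-A_{34}^TL$ for a nonsingular $L$, which is then unique. Two pairs with
the same $u$ have $b=La$ and $z^*Ex=z_1^*x_1$. By Lemma~\ref{lem:KM}, the sign
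condition at $\infty$ is equivalent to the existence of $X$.

(ii) In the same way, \eqref{rankP} holds exactly when no nonzero
$x\in\ker E\cap\ker C$ has $Ax\in\im E$. This says that $A_{43}x_3\in\im E_{44}$
forces $x_3=0$. Moreover, $Ex=Bu$ means $x_1=0$ and $W^Tu=E_{44}x_4$, and then
$u^*Cx=(E_{44}x_4)^*x_4$.

(iii) Let $Q=[Q_{ij}]$ be a certificate. Since $B^TQ=C$, its last block row is
$\mat{0&0&0&I}$. Then $E^TQ\ge0$ shows that $E_{44}\ge0$ and that the first block
row is $\mat{X&0&0&0}$ with $X\ge0$. Nonsingularity gives $X>0$. With
$w=(x_1,x_4)$,
\begin{equation}\label{quad}
x^TQ^TAx=w^T\Sigma w+(x_1^TXA_{13}+x_4^TA_{43})x_3-(Qx)_2^Tx_2+(Qx)_3^T\Upsilon w .
\end{equation}
This expression is nonpositive and affine in $x_3$, so it does not depend on
$x_3$. Hence $Q_{23}=0$, and the two equations in \eqref{match} hold with
$L=Q_{33}$. The third block column of $Q$ is now $(0,0,L,0)$, so $L$ is
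nonsingular. Taking $x_2=0$ and $\Upsilon w=0$ gives $w^T\Sigma w\le0$.

Conversely, let $\pi=I-\Upsilon^+\Upsilon$ be the orthogonal projector onto
$\ker\Upsilon$, and define
\[
Qx=\bigl(Xx_1,\ x_2,\ Lx_3-(\Upsilon^+)^T\Sigma(I+\pi)w,\ x_4\bigr).
\]
Then $Q$ is nonsingular, $E^TQ\ge0$ and $B^TQ=C$. The right side of \eqref{quad}
equals
\[
w^T\Sigma w-w^T(I+\pi)\Sigma(I-\pi)w-\|x_2\|^2=(\pi w)^T\Sigma\,\pi w-\|x_2\|^2\le0 .
\qedhere
\]
\end{proof}

Suppose that (C1) and (C2) hold, and take a solution of \eqref{match}. Multiply
the third block row of \eqref{form} by $L^T$, the first block row by $X^{1/2}$ and
the first block column by $X^{-1/2}$. The result is again of the form
\eqref{form}, and it is \emph{normalized}, by which we mean
\[
A_{31}=-A_{13}^T,\qquad A_{34}=-A_{43}^T,\qquad \rank A_{43}=n_3 .
\]
For a normalized system, let $N$ and $\Pi$ have orthonormal columns spanning
$\ker A_{13}^T$ and $\{x_4: A_{43}^Tx_4\in\im A_{13}^T\}$, respectively. Put
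\[
Z=-(A_{13}^T)^+A_{43}^T\Pi,\qquad \Theta=\mat{N&Z\\0&\Pi},\qquad \Omega=W\Pi .
\]
The columns of $\Theta$ are a basis of $\ker\Upsilon$, and $N^TZ=0$,
$\Omega^T\Omega=I$. Define the \emph{reduced system} $(A_0,B_0,C_0,D_0)$ by
\begin{equation}\label{reduced}
\Lambda(s):=\Theta^T(s\mathcal E-\mathcal A)\Theta=\mat{sI-A_0&-B_0\\C_0&sM_0+D_0},
\qquad M_0=Z^TZ+\Pi^TE_{44}\Pi .
\end{equation}
When $A_0$ is Lyapunov stable, the symbols $U_s$, $V_s$ and $H$ of \eqref{UsVs} and
\eqref{split} refer from now on to this system. Any normalized form may be used.

\begin{lemma}\label{lem:red}
For a normalized system, the following statements hold.
\begin{enumerate}
\item[(i)] A certificate exists if and only if $E_{44}\ge0$ and \eqref{LMI} has a
real solution $X_0>0$.
\item[(ii)] For each $s\in\C$, the matrix $sE-A$ is singular if and only if
$\Lambda(s)$ is singular.
\item[(iii)] The zeros are the eigenvalues of $A_0$, and (C3) holds if and only if
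$A_0$ is Lyapunov stable.
\item[(iv)] Under (C3), condition (C4) holds if and only if $(U_s,V_s)$ satisfies
\eqref{UV} at every imaginary zero $s$. In that case
$d(s)=\rank\mat{U_s&V_s}-k_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The solutions of \eqref{match} are now $L=I$ and $X=NX_0N^T+I-NN^T$ with
$X_0>0$. For these, $\diag(X,I)\Theta=\Theta\diag(X_0,I)$, so $\Theta^T\Sigma\Theta$
is the matrix in \eqref{LMI}. Apply Lemma~\ref{lem:cond}(iii).

(ii) The equation $(sE-A)x=Bu$ says that $x_2=0$, that $(x_1,x_4)=\Theta(\zeta,\eta)$
for some $\zeta,\eta$, and that
\[
(s\mathcal E-\mathcal A)\Theta\mat{\zeta\\\eta}-\mat{0\\W^Tu}=-\Upsilon^Tx_3 .
\]
The matrix $\Upsilon^T$ is injective and its image is $\ker\Theta^T$. Hence the
solutions $(x,u)$ correspond linearly and bijectively to the solutions
$(\zeta,\eta,u)$ of
\begin{equation}\label{corr}
\Lambda(s)\mat{\zeta\\\eta}=\mat{0\\\Omega^Tu},
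\end{equation}
and $Cx=\Omega\eta$. The case $u=0$ gives (ii).

(iii) Elimination with the constant pivots provided by $W$, $W^T$ and $I_{n_2}$
reduces the system pencil to
\[
\mat{sI-A_{11}&-A_{13}\\A_{13}^T&0},
\]
up to constant diagonal blocks. A singular value decomposition of $A_{13}$ provides
two more constant pivots. Eliminating with them leaves $sI-N^TA_{11}N=sI-A_0$ and a
zero block. All these operations are unimodular, so the system pencil and $sI-A_0$
have the same finite elementary divisors.

(iv) By \eqref{corr} with $\eta=0$, the space $\mathcal R(s)$ is parametrized by the
pairs $(\zeta,u)$ with $\zeta\in\ker(sI-A_0)$ and $C_0\zeta=\Omega^Tu$. Here
$x_1=N\zeta$ and $x_4=0$. The same argument for $(A-sE)^*z=C^Tu$ leads to
\eqref{corr} with $-\Lambda(s)^*$ in place of $\Lambda(s)$. So $\mathcal L(s)$ is
parametrized by the pairs $(\psi,u)$ with $\psi\in\ker(sI-A_0)^*$ and
$B_0^T\psi=\Omega^Tu$, where $z_1=N\psi$ and $z_4=0$.

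Condition \eqref{rankim} says that neither space contains a nonzero pair with $u=0$.
Thus (C4) is automatic at points that are not zeros, and at a zero \eqref{rankim}
means that $U_s$ and $V_s$ are injective. For $\zeta=\Phi_sa$ and $\psi=\Psi_sb$ we
have $z^*Ex=b^*a$, which turns the sign condition into the second part of
\eqref{UV}. Finally, $\mathcal U(s)$ and $\mathcal V(s)$ are the preimages of
$\im U_s$ and $\im V_s$ under the surjective map $\Omega^T$. This gives $d(s)$.
\end{proof}

We can now solve Problem~\ref{pr:P}.

\begin{theorem}\label{thm:P}
For any system \eqref{plant} and any integer $q\ge0$, the following statements are
equivalent.
\begin{enumerate}
\item[(a)] There is an admissible controller \eqref{ctrl} of order $q$ with $F=0$.
\item[(b)] Conditions (C1)--(C5) hold, and $q\ge\delta$.
\end{enumerate}
If (b) holds, one can choose $A_c,B_c,C_c$ so that the controller is admissible for
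every $K$ with
\begin{equation}\label{gain}
\He\bigl(H(i\omega)+\Omega^TK\Omega\bigr)>0\qquad
\text{for all }\omega\in\R\cup\{\infty\},
\end{equation}
and in particular for $K=\kappa I$ with any sufficiently large $\kappa$.
Conversely, every admissible controller with $F=0$ satisfies
\begin{equation}\label{poles}
\dim\ker(sI-A_c)\ge d(s)\qquad\text{at each imaginary zero }s .
\end{equation}
If its order is $\delta$, it also satisfies \eqref{gain} with $\ge$ in place of $>$.
\end{theorem}

\begin{proof}
We first record how a controller acts on the condensed form. Hats denote
closed-loop quantities. If the plant has the form \eqref{form}, then so does the
closed loop, with first state block $(x_1,\xi)$. The blocks $E_{44}$, $A_{34}$,
$A_{43}$ and $W$ are unchanged, while
\begin{gather*}
\hat A_{11}=\diag(A_{11},A_c),\qquad \hat A_{13}=\mat{A_{13}\\0},\qquad
\hat A_{31}=\mat{A_{31}&0},\\
\hat A_{14}=\mat{A_{14}\\B_cW},\qquad \hat A_{41}=\mat{A_{41}&-W^TC_c},\qquad
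\hat A_{44}=A_{44}-W^TKW .
\end{gather*}
If the plant is normalized, then so is the closed loop. With $\hat N=\diag(N,I_q)$
and $\hat\Pi=\Pi$, we obtain $\hat M_0=M_0$ and
\begin{equation}\label{redloop}
\hat A_0=\diag(A_0,A_c),\quad \hat B_0=\mat{B_0\\B_c\Omega},\quad
\hat C_0=\mat{C_0&\Omega^TC_c},\quad \hat D_0=D_0+\Omega^TK\Omega .
\end{equation}

\medskip\noindent
``(a) $\Longrightarrow$ (b)''

\emph{Step 1: The conditions at infinity.}
By Proposition~\ref{prop:Q}, the closed loop has a certificate, so it satisfies
(C1). Passing from the plant to \eqref{loop} preserves $\ker B$ and $\ker C^T$, and
adds $q$ to each of the three block ranks in (C1). Hence the plant satisfies (C1),
and we put it in the form \eqref{form}.

Lemma~\ref{lem:cond}(iii), applied to the closed loop, gives $E_{44}\ge0$ and a
solution $(\hat X,L)$ of the closed-loop equations \eqref{match}. The leading
$n_1\times n_1$ block of $\hat X$, together with $L$, solves \eqref{match} for the
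plant. Applying \eqref{impulse} to the closed-loop vector $(0,0,x_3,0)$ shows that
$A_{43}x_3\in\im E_{44}$ forces $x_3=0$. By Lemma~\ref{lem:cond}, conditions (C2)
and (C5) hold. We may now assume that the plant is normalized.

\emph{Step 2: The finite zeros.}
By Lemma~\ref{lem:red}(i), the system \eqref{redloop} satisfies \eqref{LMI} with
some $\hat X_0>0$. By Lemma~\ref{lem:res}, $\hat A_0$ is Lyapunov stable. Then so is
$A_0$, which proves (C3).

Let $s$ be an imaginary zero. The closed loop is asymptotically stable, so
$\hat\Lambda(s)$ is nonsingular. Hence $\hat C_0$ is injective on
$\ker(sI-\hat A_0)$, and $\hat B_0^T$ is injective on $\ker(sI-\hat A_0)^*$. In
particular, $U_s$ and $V_s$ have rank $k_s$.

Suppose that $U_sa=V_sb\ne0$, and put $\zeta=(\Phi_sa,0)$ and $\psi=(\Psi_sb,0)$. By
Lemma~\ref{lem:res}(i), the vector $\hat X_0\zeta-\psi$ lies in
$\ker(sI-\hat A_0)^*$, and
\[
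\hat B_0^T(\hat X_0\zeta-\psi)=U_sa-V_sb=0 .
\]
Thus $\psi=\hat X_0\zeta$, and $b^*a=\psi^*\zeta>0$. This proves (C4).

\emph{Step 3: The order bound.}
Again by Lemma~\ref{lem:res}(i),
\[
\hat C_0\ker(sI-\hat A_0)=\hat B_0^T\ker(sI-\hat A_0)^* .
\]
This space has dimension $k_s+\dim\ker(sI-A_c)$. The left side contains $\im U_s$,
and the right side contains $\im V_s$. Lemma~\ref{lem:red}(iv) now gives
\eqref{poles}, and summation over $s$ gives $q\ge\delta$.

If $q=\delta$, then \eqref{poles} accounts for all eigenvalues of $A_c$. The stable
part of \eqref{redloop} is then $H+\Omega^TK\Omega$, and Lemma~\ref{lem:res}(ii)
gives the nonstrict form of \eqref{gain}.

\medskip\noindent
``(b) $\Longrightarrow$ (a)''

\emph{Step 1: The controller.}
Normalize the plant. At each imaginary zero $s$, Lemma~\ref{lem:border} gives
matrices $U_s',V_s'$ with $d(s)$ columns and $X_s>0$ such that
\[
\hat U_s:=\mat{U_s&U_s'}=\hat V_sX_s,\qquad \hat V_s:=\mat{V_s&V_s'},
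\]
and $\hat U_s$ is injective. Choose them conjugate at $s$ and $\bar s$, and real at
$s=0$. Let $K$ satisfy \eqref{gain}, and take the controller
\begin{equation}\label{design}
\dot\xi_s=s\xi_s+(V_s')^*\Omega^Ty,\qquad \dot\xi_-=-\xi_-,\qquad
u=-\Omega\sum_sU_s'\xi_s-Ky+v,
\end{equation}
where $\xi_s$ has $d(s)$ components and $\xi_-$ has $q-\delta$ components. Passing
to real and imaginary parts in each conjugate pair makes this a real controller of
order $q$.

\emph{Step 2: The pH property.}
In modal coordinates, \eqref{redloop} consists of the blocks
$(sI,\hat V_s^*,\hat U_s)$ with states $\zeta_s$, and of a Hurwitz block with state
$\zeta_-$. Its stable part is $H+\Omega^TK\Omega$. Take $X_-$ for the Hurwitz block
from Lemma~\ref{lem:KYP}, and let $\hat X_0$ be block diagonal with blocks $X_s$ and
$X_-$. Since $\Re(s)=0$ and $X_s\hat V_s^*=\hat U_s^*$,
\[
\Re\bigl[\zeta_s^*X_s(s\zeta_s+\hat V_s^*\eta)-\eta^*\hat U_s\zeta_s\bigr]=0 .
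\]
Hence there is $\varepsilon>0$ such that, for all complex $\zeta$ and $\eta$,
\begin{equation}\label{diss}
\Re\bigl[\zeta^*\hat X_0(\hat A_0\zeta+\hat B_0\eta)
-\eta^*(\hat C_0\zeta+\hat D_0\eta)\bigr]
\le-\varepsilon\bigl(\|\zeta_-\|^2+\|\eta\|^2\bigr).
\end{equation}
In real coordinates this gives a Hermitian positive definite solution of
\eqref{LMI} for \eqref{redloop}. Its real part is also a solution. Since
$E_{44}\ge0$ by (C5), Lemma~\ref{lem:red}(i) shows that the closed loop is pH.

\emph{Step 3: Regularity and asymptotic stability.}
Let $\Re(\lambda)\ge0$ and $\hat\Lambda(\lambda)(\zeta,\eta)=0$. The left side of
\eqref{diss} then equals
$\Re(\lambda)(\zeta^*\hat X_0\zeta+\eta^*M_0\eta)$, which is nonnegative. So
$\zeta_-=0$ and $\eta=0$. The remaining equations are
\[
(\lambda-s)\zeta_s=0\quad\text{for all }s,\qquad \sum_s\hat U_s\zeta_s=0 .
\]
At most one $\zeta_s$ can be nonzero, and injectivity of $\hat U_s$ excludes that
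one too. By Lemma~\ref{lem:red}(ii), $\lambda\hat E-\hat A$ is nonsingular.

\emph{Step 4: Impulse-freeness.}
Let $x$ be a real vector with $\hat Ex=0$ and $\hat Ax\in\im\hat E$. In the
closed-loop partition this implies
\[
x_1=0,\quad x_2=0,\quad E_{44}x_4=0,\quad A_{43}^Tx_4=0,\quad
A_{43}x_3+\hat A_{44}x_4\in\im E_{44}.
\]
As $E_{44}$ is symmetric, multiplying the last relation by $x_4^T$ gives
$x_4^T\hat A_{44}x_4=0$. Since $A_{43}^Tx_4=0$, we have $x_4=\Pi\eta$ with $Z\eta=0$.
Thus $(0,x_4)=\hat\Theta(0,\eta)$, and
$\eta^T\hat D_0\eta=-x_4^T\hat A_{44}x_4=0$. Condition \eqref{gain} at
$\omega=\infty$ says that $\He\hat D_0>0$, so $\eta=0$ and $x_4=0$. Now
$A_{43}x_3\in\im E_{44}$, and (C5) gives $x_3=0$. This verifies \eqref{impulse}.
\end{proof}

The stable zeros are thus handled by a large gain, as in classical passification.
No gain can remove a mismatch at an imaginary zero: by \eqref{poles}, the
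controller must have poles at that zero. For a pH plant there is no mismatch, and
we recover Theorem 3.1 of \citet{SZ}.

\begin{corollary}\label{cor:pH}
Let \eqref{plant} be pH.
\begin{enumerate}
\item[(i)] If \eqref{rankinf} and \eqref{rankim} hold, then (C1)--(C4) hold,
$\delta=0$, and every $K$ with $\He K>0$ satisfies \eqref{gain}.
\item[(ii)] If \eqref{rankP} and \eqref{rankim} hold, then the same conclusions and
(C5) hold. Hence $u=-Ky+v$ is admissible whenever $\He K>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{rankim} at $s=0$, the plant has a certificate. So (C1) holds, $E_{44}\ge0$
and \eqref{match} is solvable. By Lemma~\ref{lem:cond}, either of \eqref{rankinf}
and \eqref{rankP} then gives (C2), and \eqref{rankP} gives (C5). By
Lemmas~\ref{lem:red}(i) and~\ref{lem:res}, $A_0$ is Lyapunov stable, $U_s=V_sX_s$
with $X_s>0$, and $\He H(i\omega)\ge0$. The matrices $U_s$ and $V_s$ are injective
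by \eqref{rankim}, so \eqref{UV} holds and $d(s)=0$.
\end{proof}

\section{Derivative feedback design with prescribed rank}\label{sec:PD}

A derivative gain changes only the block $E_{44}$ of the condensed form. It can
therefore enforce (C5), but it affects neither the other conditions nor $\delta$.

\begin{theorem}\label{thm:PD}
For any system \eqref{plant} and any integers $q\ge0$ and $r$, the following
statements are equivalent.
\begin{enumerate}
\item[(a)] There is an admissible controller \eqref{ctrl} of order $q$ with
$\rank(E+BFC)=r$.
\item[(b)] Conditions (C1)--(C4) hold, $q\ge\delta$, and
\begin{equation}\label{range}
\rank\mat{E&B}-\rank B\ \le\ r\ \le\ \rank\mat{E&B}-\nu,
\end{equation}
where $\nu=\dim\mathcal U(\infty)-\dim\ker B$.
\end{enumerate}
Suppose that (C1)--(C4) hold and $q\ge\delta$. Then $F$ occurs in an admissible
controller of order $q$ if and only if $E_F=E_{44}+W^TFW$ satisfies
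\begin{equation}\label{Fset}
E_F\ge0,\qquad \im E_F\cap\im A_{43}=\{0\}.
\end{equation}
Every such $F$ can be combined with the controller \eqref{design} and any $K$ that
satisfies \eqref{gain}. Every admissible controller satisfies \eqref{poles}, and
also the nonstrict form of \eqref{gain} if its order is $\delta$.
\end{theorem}

\begin{proof}
A controller with derivative gain $F$ is admissible exactly when its remaining part
solves Problem~\ref{pr:P} for the plant $(E+BFC,A,B,C)$. Condition (C1) for this
plant does not depend on $F$. When it holds, the condensed form of this plant is
\eqref{form} with $E_F$ in place of $E_{44}$. This block enters neither
\eqref{match}, nor the normalization, nor $A_0,B_0,C_0,D_0,\Omega$. By
Lemmas~\ref{lem:cond} and~\ref{lem:red}, conditions (C2)--(C4), the numbers $d(s)$
and the function $H$ do not depend on $F$. Under (C2), condition (C5) becomes
\eqref{Fset}. All claims other than \eqref{range} now follow from
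Theorem~\ref{thm:P}.

It remains to find the possible ranks. We have
\[
\rank(E+BFC)=n_1+\rank E_F,\qquad \rank\mat{E&B}=n_1+p .
\]
Since $\mathcal U(\infty)=\{u:W^Tu\in\im A_{43}\}$ and $\ker B=\ker W^T$, we also
have $\nu=n_3$. So \eqref{range} reads $0\le r-n_1\le p-n_3$, and this follows from
\eqref{Fset}. Conversely, for such an $r$, let $Y$ have $r-n_1$ orthonormal columns
in $\ker A_{43}^T$, and put
\begin{equation}\label{Fchoice}
F=W(YY^T-E_{44})W^T .
\end{equation}
Then $E_F=YY^T$ satisfies \eqref{Fset} and has rank $r-n_1$.
\end{proof}

\begin{remark}
For a pH plant, Corollary~\ref{cor:pH}(i) reduces (b) to \eqref{rankinf},
\eqref{rankim} and \eqref{range}. With $q=0$, this is an equivalent form of
Theorem 4.2 of \citet{SZ}, whose integer $n_5$ is our $\nu$.
\end{remark}

Algorithm~\ref{alg} collects the construction. By Lemma~\ref{lem:red}(iv),
condition (C4) has to be tested at finitely many points only. The tests involve
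exact rank decisions and the location of zeros on the imaginary axis, and we make
no claim about their robustness to perturbations of the data.

\begin{algorithm}[ht]
\caption{Admissible controller of least order with prescribed rank}\label{alg}
\begin{algorithmic}[1]
\Require $E,A,B,C$ and an integer $r$
\Ensure an admissible controller of order $\delta$; if a test fails, no order works
\State Test (C1) and compute the form \eqref{form}.
\State Test (C2) and \eqref{range}. Normalize, and compute \eqref{reduced}.
\State Test that $A_0$ is Lyapunov stable and that \eqref{UV} holds at its imaginary
eigenvalues.
\State Compute $U_s'$ and $V_s'$ as in Lemma~\ref{lem:border}.
\State Choose $K$ by \eqref{gain} and $F$ by \eqref{Fchoice}.
\State Return \eqref{design} with $q=\delta$ and with the term $-F\dot y$ added to $u$.
\end{algorithmic}
\end{algorithm}

\begin{example}
For real parameters $a,e,g,h$ with $g\ne0$, let
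\[
E=\mat{1&0\\0&e},\qquad A=\mat{-a&1\\-g&h},\qquad B=C^T=\mat{0\\1}.
\]
This system is normalized, with $n_2=n_3=0$ and $(A_0,B_0,C_0,D_0)=(-a,1,g,-h)$. By
Proposition~\ref{prop:Q} and Lemma~\ref{lem:red}(i), it is not pH if $e<0$ or $h>0$.
An admissible controller exists if and only if $a>0$, or $a=0$ and $g>0$. In these
cases $\delta=0$, the admissible derivative gains are $F\ge-e$, and the assignable
ranks are $1$ and $2$. Put $\kappa_*=h$ if $g>0$, and $\kappa_*=h-g/a$ if $g<0$. For
static feedback with $F\ge-e$, every $K>\kappa_*$ is admissible and no $K<\kappa_*$
is.
\end{example}

\begin{example}
Let $e_1,e_2$ be the unit vectors of $\R^2$, and consider
\begin{equation}\label{ex}
\dot\zeta=A_0\zeta+be_2^Ty,\qquad \dot y=-e_1b^T\zeta+u,
\end{equation}
where $A_0\in\R^{k\times k}$ is skew-symmetric, $b\in\R^k$ and $(A_0,b)$ is
controllable. There are $k$ simple imaginary zeros. At each of them,
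$\mathcal U(s)=\C e_1$ and $\mathcal V(s)=\C e_2$. Thus (C1)--(C5) hold and
$\delta=k$. So the least order can be any positive integer when $m=2$. It attains
the bound $\delta\le\rank\mat{E&B}-\rank B$, which follows from $d(s)\le k_s$.

Take $k=1$, $A_0=0$ and $b=1$. The static gain $K=\mat{1&0\\-1&1}$ stabilizes
\eqref{ex}, with characteristic polynomial $s^3+2s^2+s+1$. Since $\delta=1$,
however, no proportional or proportional-derivative feedback gives a closed loop
that is both asymptotically stable and pH. Lemma~\ref{lem:border} with $X_1=1$ yields
$V'=e_1-e_2$ and $U'=2e_1-e_2$, and hence the controller
\[
\dot\xi=y_1-y_2,\qquad u=-\mat{2\\-1}\xi-y+v .
\]
Its closed loop has the Hurwitz characteristic polynomial $(s^2+s)^2+3(s^2+s)+1$.
The Hamiltonian $\mathcal H=\frac12(\|y\|^2+\zeta^2+2\zeta\xi+2\xi^2)$ satisfies
$\dot{\mathcal H}=y^Tv-\|y\|^2$.
\end{example}

\section{Feedback stabilization with feedthrough}\label{sec:D}

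Now let the output be $y=Cx+Du$ with $D\in\R^{m\times m}$. We use controllers
\eqref{ctrl} with $F=0$, and admissibility includes the requirement that $I+KD$ be
nonsingular.

If $\ker D=\ker D^T$, we can write $D=Y\Delta Y^T$ with $Y^TY=I$ and $\Delta$
nonsingular. The algebraic variable $w=\Delta Y^Tu$ gives a system without
feedthrough,
\begin{equation}\label{lift}
\tilde E=\mat{E&0\\0&0},\qquad \tilde A=\mat{A&0\\0&-\Delta^{-1}},\qquad
\tilde B=\mat{B\\Y^T},\qquad \tilde C=\mat{C&Y},
\end{equation}
which we call the \emph{lift}. Removing the feedthrough of a pH system by enlarging
the state is a known device \citep{MU}. We also need to return from the lift to the
original state, and part (ii) below does so at the cost of an additional gain.

\begin{lemma}\label{lem:lift}
Let $\ker D=\ker D^T$.
\begin{enumerate}
\item[(i)] If $(E,A,B,C,D)$ has a certificate, then so does its lift.
\item[(ii)] If the lift has a certificate, then there are a nonsingular $Q$ and
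$\kappa_0\ge0$ such that $E^TQ\ge0$ and, with $y=Cx+Du$,
\[
x^TQ^T(Ax+Bu)\le(u+\kappa_0y)^Ty\qquad\text{for all real }x,u .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $Q$ be a certificate. On $\ker D$ the inequality \eqref{cert} is affine in
$u$, so $C^T-Q^TB$ vanishes there. Write $C^T-Q^TB=MY^T$ and put
$\tilde Q^T=\mat{Q^T&M\\0&I}$. Then $\tilde E^T\tilde Q\ge0$ and
$\tilde B^T\tilde Q=\tilde C$. For $\tilde x=(x,w)$ and $u=Y\Delta^{-1}w$,
\[
\tilde x^T\tilde Q^T\tilde A\tilde x=x^TQ^T(Ax+Bu)-u^T(Cx+Du)\le0 .
\]

(ii) Let $\tilde Q$ be a certificate of the lift, and let $\pi$ be the orthogonal
projector onto $\ker\tilde E^T\cap\ker\tilde B^T$. Replace $\tilde Q$ by
$\tilde Q-\varepsilon\pi\tilde A$ with a small $\varepsilon>0$. The new matrix is
still a certificate, and it satisfies
\begin{equation}\label{margin}
\tilde x^T\tilde Q^T(\tilde A\tilde x+\tilde Bu)
\le u^T\tilde C\tilde x-\varepsilon\|\pi\tilde A\tilde x\|^2 .
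\end{equation}
Partition $\tilde Q=[Q_{ij}]$ as in \eqref{lift}. From $\tilde E^T\tilde Q\ge0$ we get
$E^TQ_{11}\ge0$ and $E^TQ_{12}=0$. Together with $\tilde B^T\tilde Q=\tilde C$, this
shows that $\Xi=\mat{Q_{12}\\Q_{22}-I}$ satisfies $\pi\Xi=\Xi$, and that
\[
\mat{I&0\\Y^TB^T&I}\tilde Q=\mat{Q_{11}&Q_{12}\\Y^TC&I}.
\]
Hence the Schur complement $Q=Q_{11}-Q_{12}Y^TC$ is nonsingular, and $E^TQ\ge0$.

Given $x$ and $u$, put $f=Ax+Bu$ and $\tilde x=(x,w)$, where
$w=\Delta Y^Tu=Y^T(y-Cx)$. Then
\[
\tilde A\tilde x+\tilde Bu=(f,0),\qquad \tilde C\tilde x=y,\qquad
Q_{11}x+Q_{12}w=Qx+Q_{12}Y^Ty .
\]
Also $Q_{12}^Tf=\Xi^T(\tilde A\tilde x+\tilde Bu)=\Xi^T\pi\tilde A\tilde x$. With
$t=\|\pi\tilde A\tilde x\|$, inequality \eqref{margin} gives
\[
x^TQ^Tf\le u^Ty+\|\Xi\|\,\|y\|\,t-\varepsilon t^2
\le u^Ty+\frac{\|\Xi\|^2}{4\varepsilon}\|y\|^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:D}
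For any system $(E,A,B,C,D)$ as above and any integer $q\ge0$, the following
statements are equivalent.
\begin{enumerate}
\item[(a)] There is an admissible controller of order $q$ with $F=0$.
\item[(b)] $\ker D=\ker D^T$, the lift \eqref{lift} satisfies (C1)--(C5), and
$q\ge\tilde\delta$, where $\tilde\delta$ is the mismatch \eqref{delta} of the lift.
\end{enumerate}
\end{theorem}

\begin{proof}
The closed-loop feedthrough is $\hat D=D(I+KD)^{-1}=(I+DK)^{-1}D$, so
$\ker\hat D=\ker D$ and $\ker\hat D^T=\ker D^T$. Under (a) we have $\He\hat D\ge0$,
which forces these two kernels to agree. We may therefore assume
$\ker D=\ker D^T$ in both directions.

Apply a controller to the lift. The diagonal block of the closed-loop state matrix
that belongs to $w$ is $-(\Delta^{-1}+Y^TKY)$, and it is nonsingular exactly when
$I+KD$ is. In that case, solving for $w$ gives the closed loop of the original
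plant. Block elimination with this pivot therefore shows that the closed loop of
the lift is equivalent to the lift of the closed loop. In particular, one of the
two closed loops is regular, impulse-free and asymptotically stable if and only if
the other is.

``(a) $\Longrightarrow$ (b)'' By Proposition~\ref{prop:Q} and
Lemma~\ref{lem:lift}(i), the controller is admissible for the lift. Apply
Theorem~\ref{thm:P}.

``(b) $\Longrightarrow$ (a)'' By Theorem~\ref{thm:P}, there are $A_c,B_c,C_c$ and
$\kappa_1$ such that the controller with $K=\kappa I$ is admissible for the lift for
all $\kappa\ge\kappa_1$. Enlarge $\kappa_1$ so that $I+\kappa D$ is nonsingular for
these $\kappa$. Apply Lemma~\ref{lem:lift}(ii) to the closed loop of the original
plant with $K=\kappa_1I$, whose input we call $v_1$. With $v=v_1+\kappa_0y$, the
resulting inequality says that $Q$ is a certificate of the closed loop with
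$K=(\kappa_1+\kappa_0)I$. That controller is admissible.
\end{proof}

\begin{corollary}
A pH system $(E,A,B,C,D)$ has an admissible static feedback $u=-Ky+v$ if and only
if \eqref{rankim} and \eqref{rankP} hold.
\end{corollary}

\begin{proof}
Since $\He D\ge0$, the lift is defined. Each of \eqref{rankim} and \eqref{rankP} holds
for the lift exactly when it holds for $(E,A,B,C)$, so both are necessary by
Theorem~\ref{thm:D}. If they hold, the plant has a certificate, and the lift is pH by
Lemma~\ref{lem:lift}(i). Corollary~\ref{cor:pH}(ii) then gives
Theorem~\ref{thm:D}(b) with $\tilde\delta=0$.
\end{proof}

\section{Conclusion}
For a square descriptor system, the coefficient matrices decide whether output
feedback of the form \eqref{ctrl} can produce a regular, impulse-free,
asymptotically stable pH closed loop, and no pH structure of the plant is needed.
When such feedback exists, its least order is the mismatch of the zero directions
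on the imaginary axis. For plants without feedthrough, a derivative term removes
condition (C5) and assigns any rank in \eqref{range}, but it does not lower this
order. We have not treated derivative feedback in the presence of feedthrough, or
controllers that are themselves general descriptor systems.

\appendix
\section{Proof of Lemma~\ref{lem:form}}\label{app}

Suppose first that $Q$ is a certificate. After multiplying the state equation by
$Q^T$, we have $E\ge0$ and $C=B^T$. The kernel condition and the first rank equality
in (C1) are then clear. If $Ex+Bu=0$ and $B^Tx=0$, then $x^TEx=0$, so $Ex=0$ and
$Bu=0$. Hence
\[
\ker\mat{E&B\\C&0}=(\ker E\cap\ker C)\times\ker B,
\]
which gives the second rank equality.

Now suppose that (C1) holds.

\emph{Step 1.}
Let the columns of $W$ be an orthonormal basis of $(\ker B)^\perp=\im C$. Then
$B=(BW)W^T$ and $C=W(W^TC)$, where $BW$ has full column rank and $W^TC$ has full row
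rank. So there are nonsingular $S$ and $T$ with
\[
SB=\mat{0\\W^T},\qquad CT=\mat{0&W},\qquad SET=\mat{E_a&E_b\\E_c&E_d},
\]
where $E_a$ is square of size $n-p$.

\emph{Step 2.}
The rank equalities in (C1) now read
\[
\rank\mat{E_a&E_b}=\rank\mat{E_a\\E_c}=\rank E_a .
\]
Thus $E_b=E_aM_1$ and $E_c=M_2E_a$ for some $M_1$ and $M_2$. Subtracting multiples
of the first block column and row from the second removes $E_b$ and $E_c$. This
leaves $SB$ and $CT$ unchanged.

\emph{Step 3.}
Transform the first $n-p$ rows and columns so that $E_a$ becomes
$\diag(I_{n_1},0)$. Then transform the rows and columns of the zero block so that
the corresponding square block of $A$ becomes $\diag(-I_{n_2},0_{n_3})$.

\emph{Step 4.}
Use $-I_{n_2}$ as a pivot to clear the rest of its block row and column in $A$. The
matrices $E$ and $B$ vanish in this row, and $E$ and $C$ vanish in this column, so
they do not change. The system now has the form \eqref{form}, from which
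$\rank\mat{E&B}=n_1+p$. \qed

\end{document}
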